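\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\bz{\mathbf{z}}
\def\bZ{\mathbf{Z}}
\def\cE{\mathcal{E}}
\def\cls{c_{\rm LS}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\ave#1{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Fast Mixing from Population to Sample:\\ A Sharp Threshold for Langevin Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantees of \citet{RRT} for Stochastic Gradient Langevin Dynamics (SGLD) depend on the spectral gap of the Gibbs measure of the worst possible dataset. We ask how many samples it takes for a random dataset to mix as fast as the population it was drawn from.

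Suppose that the population Gibbs measure at inverse temperature $\beta$ has log-Sobolev constant $\cls$, and that the gradient noise is bounded by $L$. We show that the sample size $n=\beta^2L^2\cls$ is a sharp threshold, including the leading constant. Above it, the empirical Gibbs measure has log-Sobolev constant $O(\cls)$ with high probability, in any dimension $d$. Below it, the empirical spectral gap can be exponentially small in $\min(n,d)$, even when the population risk is quadratic.

We also show that $O(\beta^2L^2\cls/\eps^2)$ samples preserve every eigenvalue of the Langevin generator to within a factor $1\pm\eps$. If the population is only known to have a spectral gap, the sample size must grow linearly with $d$.
\end{abstract}

\section{Introduction and informal summary of results}

A learner wishes to minimize the population risk
\[
F(w):=\E_P[f(w,Z)],\qquad w\in\Reals^d,
\]
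but sees the law $P$ only through an i.i.d.\ sample $\bZ=(Z_1,\dots,Z_n)$. Given $\bZ=\bz$, SGLD forms the empirical risk $F_\bz:=\frac1n\sum_if(\cdot,z_i)$ and iterates
\begin{equation}\label{eq:sgld}
W_{k+1}=W_k-\eta g_k+\sqrt{2\eta/\beta}\,\xi_k ,
\end{equation}
with $g_k$ a minibatch estimate of $\nabla F_\bz(W_k)$ and $\xi_k$ standard Gaussian. Two Gibbs measures are attached to this problem:
\[
\pi(\d w)\propto e^{-\beta F(w)}\d w,\qquad \pi_\bz(\d w)\propto e^{-\beta F_\bz(w)}\d w .
\]
The first is determined by the statistical model. The second is the one that SGLD approximates.

\citet{RRT} bounded the excess risk of \eqref{eq:sgld} for non-convex losses in terms of the \emph{uniform spectral gap} $\lambda_*:=\inf_\bz\lambda(\pi_\bz)$, where $\lambda(\cdot)$ denotes the spectral gap of a measure. They asked for settings in which $1/\lambda_*$ is small. The infimum, however, includes datasets that consist of one point repeated $n$ times. So $\lambda_*$ is never better than the gap of the worst individual loss, however large $n$ is and however benign $F$ is.

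This suggests a different question: \emph{if $\pi$ mixes fast, how many samples are needed before $\pi_\bZ$ does too?} One would expect the answer to grow with $d$. A single trap anywhere in $\Reals^d$ destroys a spectral gap, and for $d\gg n$ the empirical and population gradients need not be uniformly close. We show that the answer depends on what is meant by fast mixing. Let $L$ bound $\|\nabla f(w,z)-\nabla F(w)\|$, and let $\cls$ and $\lambda$ be the log-Sobolev constant and the spectral gap of $\pi$. Informally:
\begin{enumerate}
\item The log-Sobolev inequality passes to the sample as soon as
\begin{equation}\label{eq:threshold}
n>\beta^2L^2\cls .
\end{equation}
This requires no bound on the dimension, on the smoothness of the loss, or on the complexity of the model.
\item The threshold \eqref{eq:threshold} is exact. With one percent fewer samples, a problem with Gaussian $\pi$ can have $\lambda(\pi_\bZ)\le e^{-\Omega(n\wedge d)}\lambda$ with overwhelming probability.
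\item A spectral gap alone passes to the sample at $n\approx d\,\beta^2L^2/\lambda$, up to a logarithmic factor. The factor $d$ cannot be removed.
\end{enumerate}
As a consequence, under \eqref{eq:threshold}, SGLD has a guarantee in which $\lambda_*$ is replaced by a population quantity, and which holds for any number of passes over the data.

\subsection{Method of analysis: an overview}

A heuristic explains the threshold. Under a log-Sobolev inequality, the dynamics is expelled from a set of $\pi$-measure $e^{-k}$ by a force of at least about $\sqrt{2k/\cls}$. There is room for at most $e^k$ disjoint sets of this size. The largest sampling error of $\beta\nabla F_\bZ$ among them is therefore about $\beta L\sqrt{2k/n}$. A trap forms when the second force exceeds the first. The scale $k$ cancels in this comparison, leaving \eqref{eq:threshold}. A spectral gap only supplies a force of order $\sqrt\lambda$ at every scale, and $k$ can be as large as $d$.

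In the proof of the positive result, we integrate a pointwise concentration bound against $\pi$. This shows that $\|\nabla F_\bZ-\nabla F\|^2$ is exponentially integrable under $\pi$, which is the hypothesis of a perturbation theorem of \citet{AS}. We prove a version of that theorem whose constants are dimension-free over the whole admissible range of exponents. For the negative results, we place exponentially many disjoint bumps with random signs. To reach the exact constant, we build the bumps on the decoding regions of a spherical code, which have nearly the largest possible Gaussian measure.

\subsection{Related work}

The rates of \citet{RRT} have been improved many times, for instance by \citet{Xu}, \citet{VW}, \citet{Zou} and \citet{Naldi}. These analyses take a mixing constant of the objective being optimized as an input. For multi-pass training, that objective is $F_\bz$.

The usual way to relate $F_\bZ$ to $F$ is uniform convergence. \citet{ZLC} use the stability of a restricted Cheeger constant under uniform perturbations of size $1/\beta$, in the spirit of \citet{HS}. On a ball of radius $R$, this calls for $n\gtrsim d\beta^2L^2R^2$. \citet{MBM} transfer nondegenerate critical points with $n\gtrsim d\log d$ samples, and \citet{TLR} use such results to study metastability of SGLD. Combining uniform convergence of gradients with the Lipschitz perturbation bounds of \citet{CG} calls for $n\gtrsim d\beta^2L^2/\lambda$, up to logarithms. This is the best route we know of from earlier results, and we prove that it is optimal when only $\lambda$ is known. Finer results are available for structured models \citep{FSS,MS}. For nonsmooth losses, \citet{WDJ} show that benign population landscapes need not transfer. We know of no earlier dimension-free sample size, or sharp threshold, for the transfer of a functional inequality with general losses.

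Several of our tools are borrowed. The preservation of log-Sobolev inequalities under perturbations with exponentially integrable squared gradient is due to \citet{AS}. Estimating the resulting gap by a cutoff argument goes back to \citet{Aida}, and the moment bound \eqref{eq:mgf} is due to \citet{BG}. Integrating a pointwise bound against a fixed measure is the basic step of PAC-Bayesian analysis \citep{McA}. \citet{WY} use the same integrability condition to bound the bias of Langevin dynamics with an inexact score. Bumps with independent random coefficients, indexed by an exponentially large packing, were used by \citet{Feldman} to show that empirical risk minimization can overfit.

\section{The main results}

For a probability measure $\nu$ on $\Reals^d$, write $\cE_\nu(g):=\int\|\nabla g\|^2\d\nu$. The spectral gap $\lambda(\nu)$ and the log-Sobolev constant $\cls(\nu)$ are the best constants in
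\[
\lambda(\nu)\Var_\nu(g)\le\cE_\nu(g),\qquad
D(g^2\nu\,\|\,\nu)\le2\cls(\nu)\,\cE_\nu(g)\quad\text{when }\int g^2\d\nu=1,
\]
where $D$ is relative entropy. One always has $1/\lambda(\nu)\le\cls(\nu)$. We write $\lambda(\nu)=\lambda_1(\nu)\le\lambda_2(\nu)\le\cdots$ for the nonzero eigenvalues of $\cE_\nu$ (see Appendix~\ref{app:background}). We abbreviate $\lambda:=\lambda(\pi)$ and $\cls:=\cls(\pi)$, and use the following assumptions:
\begin{enumerate}[label={\bf (A.\arabic*)}]
\item The functions $f(\cdot,z)$ and $F$ are $C^1$, $\nabla F=\E\nabla f(\cdot,Z)$, $e^{-\beta F}$ is integrable, and
\[
\|\nabla f(w,z)-\nabla F(w)\|\le L\qquad\text{for all }w,z .
\]
\item Each $\nabla f(\cdot,z)$ is $M$-Lipschitz.
\item For some $m>0$ and $b\ge0$, we have $\ave{w,\nabla f(w,z)}\ge m\|w\|^2-b$ for all $w,z$.
\end{enumerate}
The last two are the smoothness and dissipativity conditions of \citet{RRT}. They imply $M\ge m$ and $\cls<\infty$. The first holds in the main example of that paper, a Lipschitz loss with weight decay. The key parameter is
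\[
s:=\frac{\beta^2L^2\cls}{n}.
\]

\begin{theorem}[sharp threshold]\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $C$, depending only on $\eps$, with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item Suppose that {\bf (A.1)} holds and $s\le1-\eps$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cls(\pi_\bZ)\le C\delta^{-Cs}\cls .
\]
\item Let $\beta,\gamma,L>0$ and $n\wedge d\ge C$ satisfy $\beta L^2/(\gamma n)\ge1+\eps$. There is a learning problem with $F(w)=\frac\gamma2\|w\|^2$, and hence with $\cls=1/\lambda=1/(\beta\gamma)$ and $s\ge1+\eps$, for which
\[
\lambda(\pi_\bZ)\le e^{-(n\wedge d)/C}\lambda
\]
with probability at least $1-e^{-(n\wedge d)/C}$. It satisfies {\bf (A.1)}--{\bf (A.3)} with $m=\gamma/2$, $b=L^2/2\gamma$ and $M=C\gamma\sqrt{n/(n\wedge d)}$.
\end{enumerate}
\end{theorem}

We will also see that every dataset satisfies $\cls(\pi_\bz)\le e^{O(1+sn)}\cls$. Thus, for $d\ge n$, the worst-case typical value of $\cls(\pi_\bZ)/\cls$ jumps from $O(1)$ to $e^{\Theta(n)}$ as $s$ crosses $1$.

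Well above the threshold, the entire spectrum is preserved.

\begin{theorem}[preservation of the spectrum]\label{thm:spectrum}
Suppose that {\bf (A.1)}--{\bf (A.3)} hold, and set
\[
\bar d:=d\log\Big(\frac{8M^2}{m^2}\Big(1+\frac{\beta b}{d}\Big)\Big),\qquad \Gamma:=\cls\wedge\frac{\bar d}{\lambda}.
\]
With probability at least $1-\delta$,
\[
\sup_{j\ge1}\Bigg|\sqrt{\frac{\lambda_j(\pi_\bZ)}{\lambda_j(\pi)}}-1\Bigg|\le2\beta L\sqrt{\frac{\Gamma+\lambda^{-1}\log(2/\delta)}{n}} .
\]
\end{theorem}

Theorem~\ref{thm:main}(ii) shows that the first term in $\Gamma$ has the right order. The next result does the same for the second term, up to the logarithm.

\begin{theorem}[a spectral gap alone costs a factor $d$]\label{thm:gap}
There are absolute constants $C,M,m,b$ with the following property. Let $n\ge d\ge C$, $\beta\ge128d$, $0<L\le1$ and $1\le\lambda_\circ\le\beta/40$. Then some learning problem satisfies {\bf (A.1)}--{\bf (A.3)} and $\lambda\ge\lambda_\circ$, while, with probability at least $1-e^{-d/C}$,
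\[
\lambda(\pi_\bZ)\le256\exp\Big(13\sqrt{\lambda_\circ}-\frac{\beta L}{32}\sqrt{\frac dn}\Big).
\]
In particular, $\lambda(\pi_\bZ)\le256e^{-\sqrt{\lambda_\circ}}$ on this event if $n\le d\beta^2L^2/(C\lambda_\circ)$.
\end{theorem}

Finally, we record the consequence for SGLD. Let $g_k$ in \eqref{eq:sgld} average the gradients at $\ell$ data points drawn uniformly with replacement. Let $W_0\sim\mu_0$ be independent of the data, and let $\mu_{\bz,k}$ be the law of $W_k$ given $\bZ=\bz$.

\begin{corollary}\label{cor:sgld}
Suppose that {\bf (A.1)}--{\bf (A.3)} hold, $s\le1-\eps$, $\beta\ge4/m$ and $\eta\le1/(8M)$. There is $C=C(\eps)$ such that, with $\bar c:=C\delta^{-Cs}\cls$, the following bounds hold with probability at least $1-\delta$, for all $k$ simultaneously:
\begin{align*}
D(\mu_{\bZ,k}\|\pi_\bZ)&\le\Delta_k:=Ce^{-k\eta/\beta\bar c}\Big(D(\mu_0\|\pi)+\log\frac2\delta\Big)+\bar c\,\Big(6\beta M^2d\eta+\frac{3\beta^2L^2}{\ell}\Big),\\
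\E[F(W_k)\,|\,\bZ]-\min F&\le\frac C\beta\Big(\Delta_k+\log\frac2\delta\Big)+\frac d\beta\log\Big(\frac{eM}{m}\Big(1+\frac{\beta b}{2d}\Big)\Big).
\end{align*}
\end{corollary}

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:gap}}

\subsection{A high-level overview}

Let $V_\bz:=\beta(F_\bz-F)$, so that $\pi_\bz\propto e^{-V_\bz}\pi$. The proofs have four steps.
\begin{enumerate}
\item We show that $\|\nabla V_\bZ\|^2$ has an exponential moment, with a sharp dimension-free exponent, under any measure chosen before seeing the data (Lemma~\ref{lm:integrability}).
\item We show that such a moment under $\pi$ yields a log-Sobolev inequality for $\pi_\bZ$ (Proposition~\ref{prop:perturb}).
\item We construct the two counterexamples (Sections~\ref{ssec:traps} and~\ref{ssec:shelves}).
\item We match the exponents in the first two steps, and compare the spectra by the min-max principle (Section~\ref{ssec:complete}).
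\end{enumerate}
Corollary~\ref{cor:sgld} is proved in Appendix~\ref{app:sgld}. We will often use the entropy inequality
\begin{equation}\label{eq:DV}
\int\varphi\,\d\mu\le D(\mu\|\rho)+\log\int e^\varphi\d\rho .
\end{equation}

\subsection{Technical lemmas}\label{ssec:lemmas}

The proofs of these lemmas are in Appendix~\ref{app:lemmas}. A \emph{test function} is a Lipschitz function with compact support.

\begin{lemma}[exponential integrability of the gradient error]\label{lm:integrability}
Assume {\bf (A.1)}. Fix a probability measure $\rho$ on $\Reals^d$ and $\theta\in(0,1)$. With probability at least $1-\delta$,
\[
\int\exp\Big(\frac{\theta n\|\nabla V_\bZ\|^2}{2\beta^2L^2}\Big)\d\rho\le\frac{1}{\delta\sqrt{1-\theta}} .
\]
\end{lemma}

\begin{lemma}[comparison of Dirichlet forms]\label{lm:forms}
Let $\nu=e^{-V}\pi/\Lambda$ be a probability measure, with $V\in C^1$. The map $h\mapsto g:=he^{-V/2}/\sqrt\Lambda$ is a linear bijection on test functions. It satisfies $h^2\nu=g^2\pi$ and
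\[
\Big|\sqrt{\cE_\nu(h)}-\sqrt{\cE_\pi(g)}\Big|\le\frac12\Big(\int\|\nabla V\|^2g^2\d\pi\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[entropy relative to a Gaussian]\label{lm:entropy}
Under {\bf (A.1)}--{\bf (A.3)} there is a Gaussian measure $\rho$ such that, for all test functions with $\int g^2\d\pi=1$,
\[
D(g^2\pi\|\rho)\le\frac3\lambda\,\cE_\pi(g)+\frac{\bar d}2 .
\]
\end{lemma}

\begin{lemma}[many directions, and two large averages]\label{lm:lottery}
Let $\tau\in(0,\frac12]$, $r:=\frac\tau2\sqrt{n\wedge d}$ and $J:=\lfloor e^{r^2/2}\rfloor$. Suppose that $r$ exceeds a constant depending only on $\tau$.
\begin{enumerate}[label={\rm(\alph*)}]
\item There are unit vectors $u_1,\dots,u_J\in\Reals^d$ with $|\ave{u_i,u_j}|\le\tau$ for $i\ne j$.
\item Let $\bar Z$ be the average of $n$ independent uniform elements of $\{\pm1\}^J$. With probability at least $1-e^{-\tau r^2/8}$, at least two coordinates satisfy $\bar Z_j\ge(1-\tau)r/\sqrt n$.
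\end{enumerate}
\end{lemma}

\begin{lemma}[two traps]\label{lm:two}
If $g_1,g_2$ are nonzero bounded Lipschitz functions with $g_1g_2\equiv0$, then $\lambda(\pi_\bz)\le\max_i\cE_{\pi_\bz}(g_i)/\int g_i^2\d\pi_\bz$.
\end{lemma}

\subsection{Perturbing a logarithmic Sobolev inequality}

The following is a quantitative form of the Aida--Shigekawa theorem. We need it for every $\alpha>1$, with constants that do not depend on $\pi$ or $d$, so we give a full proof.

\begin{proposition}\label{prop:perturb}
Suppose that $\cls<\infty$. Let $\alpha>1$, and let $V\in C^1(\Reals^d)$ satisfy
\[
A:=\log\int\exp\Big(\frac{\alpha^2\cls}{2}\|\nabla V\|^2\Big)\d\pi<\infty .
\]
Then $\nu\propto e^{-V}\pi$ is well defined, and there is $C=C(\alpha)$ such that $\cls(\nu)\le e^{C(1+A)}\cls$. Moreover, for every probability measure $\mu$,
\begin{equation}\label{eq:entropies}
D(\mu\|\nu)\le C\big(D(\mu\|\pi)+A\big),\qquad D(\mu\|\pi)\le C\big(D(\mu\|\nu)+A\big).
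\end{equation}
\end{proposition}

\begin{proof}
After a dilation of $\Reals^d$ we may assume $\cls=1$. Below, $C$ depends only on $\alpha$ and may change from line to line. By \eqref{eq:DV}, every $\mu$ satisfies
\begin{equation}\label{eq:gradV}
\int\|\nabla V\|^2\d\mu\le\frac{2}{\alpha^2}\big(D(\mu\|\pi)+A\big).
\end{equation}

\emph{Step 1: moments of $V$.} The Poincar\'e inequality, applied to truncations of $V$, shows that $V\in L^2(\pi)$. Subtract a constant so that $\int V\d\pi=0$. We claim that
\begin{equation}\label{eq:mgf}
\Phi(t):=\log\int e^{tV}\d\pi\le\frac{t^2A}{\alpha^2-t^2},\qquad|t|<\alpha .
\end{equation}
Truncation does not increase $A$, so by Fatou's lemma it suffices to treat bounded $V$. Let $\mu_t\propto e^{tV}\pi$. The log-Sobolev inequality and \eqref{eq:gradV} give
\[
D(\mu_t\|\pi)\le\frac{t^2}2\int\|\nabla V\|^2\d\mu_t\le\frac{t^2}{\alpha^2}\big(D(\mu_t\|\pi)+A\big).
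\]
Hence $(\Phi(t)/t)'=D(\mu_t\|\pi)/t^2\le A/(\alpha^2-t^2)$. Integrating from $0$ gives \eqref{eq:mgf} for $t>0$, and the same argument applies to $-V$. In particular, $\Lambda:=\int e^{-V}\d\pi$ lies in $[1,e^{CA}]$.

By \eqref{eq:DV} and \eqref{eq:mgf},
\[
D(\mu\|\nu)=D(\mu\|\pi)+\int V\d\mu+\log\Lambda\le2D(\mu\|\pi)+CA .
\]
Put $q:=(1+\alpha)/2$. Then \eqref{eq:mgf} gives
\begin{equation}\label{eq:Lq}
\int(\d\nu/\d\pi)^q\,\d\pi\le e^{CA}.
\end{equation}
Applying \eqref{eq:DV} with $\rho=\nu$ and $\varphi=(q-1)\log\frac{\d\nu}{\d\pi}$, we get $\int\log\frac{\d\nu}{\d\pi}\,\d\mu\le C(D(\mu\|\nu)+A)$. This proves \eqref{eq:entropies}.

\emph{Step 2: a defective log-Sobolev inequality.} Let $h$ be a test function with $\int h^2\d\nu=1$. Let $g$ be as in Lemma~\ref{lm:forms}, and put $\mu:=h^2\nu=g^2\pi$. Combining that lemma with \eqref{eq:gradV} and $D(\mu\|\pi)\le2\cE_\pi(g)$, we obtain
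\[
\sqrt{\cE_\pi(g)}\le\sqrt{\cE_\nu(h)}+\frac1\alpha\sqrt{\cE_\pi(g)+A/2}.
\]
Since $\alpha>1$, this can be solved for $\cE_\pi(g)$. Together with \eqref{eq:entropies}, it yields
\begin{equation}\label{eq:defective}
D(\mu\|\pi)+D(\mu\|\nu)\le C\big(\cE_\nu(h)+A\big).
\end{equation}

\emph{Step 3: a spectral gap.} Suppose in addition that $h\ge0$ and that $S_0:=\{h=0\}$ has $\nu(S_0)\ge\frac12$. We claim that
\begin{equation}\label{eq:FK}
\cE_\nu(h)\ge e^{-C(1+A)} .
\end{equation}
We may assume $\cE_\nu(h)\le1$, so that $D(\mu\|\pi)\le C(1+A)$ by \eqref{eq:defective}. We have $\int|\log g^2|\,\d\mu\le D(\mu\|\pi)+2/e$. By \eqref{eq:DV} and \eqref{eq:mgf}, we also have $\int|V|\,\d\mu\le D(\mu\|\pi)+\log2+CA$. Finally, H\"older's inequality and \eqref{eq:Lq} give $\frac12\le e^{CA}\pi(S_0)^{1-1/q}$. So we can choose $T=C(1+A)$ such that
\[
\int\big(|V|+|\log g^2|\big)\d\mu\le\frac T2,\qquad\pi(S_0)\ge e^{-T}.
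\]
By Markov's inequality, the set $S_1:=\{|V|+|\log g^2|\le T\}$ has $\mu(S_1)\ge\frac12$. On $S_1$ we have $g^2\le e^T$ and $h^2=\Lambda g^2e^V\ge e^{-T}$. In particular, $\pi(S_1)\ge\frac12e^{-T}$.

For $T'\ge T$, define
\[
u:=\big(1\wedge e^{T/2}h\big)\cdot\big(1\wedge(T'+1-V)_+\big).
\]
This function equals $0$ on $S_0$ and $1$ on $S_1$. The Poincar\'e inequality for $\pi$ and the identity $\pi=\Lambda e^V\nu$ give
\[
\tfrac12e^{-2T}\le\pi(S_0)\pi(S_1)\le\Var_\pi(u)\le\cE_\pi(u)\le2\Lambda e^{T+T'+1}\cE_\nu(h)+2\int_{\{V\ge T'\}}\|\nabla V\|^2\d\pi .
\]
Now $\int\|\nabla V\|^4\d\pi\le8e^A$ and $\pi(V\ge T')\le e^{CA-T'}$. By Cauchy--Schwarz, the last term is at most $\frac14e^{-2T}$ for a suitable $T'\le C(1+A)$. This proves \eqref{eq:FK}.

By homogeneity and a cutoff at infinity, $\int h^2\d\nu\le e^{C(1+A)}\cE_\nu(h)$ for every bounded Lipschitz $h\ge0$ with $\nu(h=0)\ge\frac12$. Apply this to the positive and negative parts of a function minus its median. The result is $1/\lambda(\nu)\le e^{C(1+A)}$.

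\emph{Step 4: tightening.} By Rothaus's lemma \eqref{eq:Rothaus}, this gap and \eqref{eq:defective} imply $\cls(\nu)\le e^{C(1+A)}$.
\end{proof}

\subsection{Traps below the threshold}\label{ssec:traps}

We now prove Theorem~\ref{thm:main}(ii). Decreasing $L$ if necessary, we may assume $s=\beta L^2/(\gamma n)=1+\eps$. We work in the variable $x=\sqrt{\beta\gamma}\,w$, in which $\pi$ is the standard Gaussian measure and has spectral gap $1$. Apply Lemma~\ref{lm:lottery} with $\tau:=\eps/50$. By taking $C$ large, we may assume that $r$ is as large as we need in terms of $\eps$.

\paragraph{The decoding regions.} Define the closed convex sets
\[
K_j:=\big\{x:\ \ave{x,u_j}\ge(1+5\tau)r,\quad\ave{x,u_i}\le(1+3\tau)r\ \text{ for all }i\ne j\big\}.
\]
Under $\pi$, condition on $\ave{x,u_j}=t$, where $(1+5\tau)r\le t\le(1+5\tau)r+1\le2r$. Each $\ave{x,u_i}$ with $i\ne j$ is then Gaussian, with mean at most $2\tau r$ and variance at most $1$. So it exceeds $(1+3\tau)r$ with probability at most $\frac12e^{-r^2/2}\le\frac1{2J}$. A union bound and integration over $t$ give
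\begin{equation}\label{eq:cell}
\pi(K_j)\ge\exp\big(-\tfrac12(1+5\tau)^2r^2-O(r)\big).
\end{equation}

\paragraph{The loss.} Let $\psi:[0,\infty)\to[0,\infty)$ vanish on $[\tau r,\infty)$ and satisfy
\[
\psi'(y)=-\min\Big\{1,\ \frac{y}{\tau^2r},\ \frac{\tau r-y}{\tau^2r}\Big\},\qquad0\le y\le\tau r .
\]
Then $\psi(0)=(1-\tau)\tau r\ge1$. Put $\varphi_j(x):=\psi(\dist(x,K_j))$. On the set $\{\varphi_j>0\}$,
\begin{equation}\label{eq:support}
\ave{x,u_j}>(1+4\tau)r>\ave{x,u_i}\qquad\text{for all }i\ne j,
\end{equation}
so these sets are disjoint. Each $\varphi_j$ is $1$-Lipschitz. Its gradient is $G(x-\Pi_jx)$, where $\Pi_j$ is the projection onto $K_j$ and $G$ is the gradient of $\psi(\|\cdot\|)$. The map $x\mapsto x-\Pi_jx$ is $1$-Lipschitz because $K_j$ is convex. The map $G$ is $(\tau^2r)^{-1}$-Lipschitz because this number bounds both $|\psi''(y)|$ and $|\psi'(y)|/y$.

Let $P$ be uniform on $\{\pm1\}^J$, and define $f$ by
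\[
\beta f(w,z):=\tfrac12\|x\|^2-\sqrt{sn}\sum_{j=1}^Jz_j\varphi_j(x).
\]
Then $F(w)=\frac\gamma2\|w\|^2$. By disjointness, the gradient noise is at most $\sqrt{sn\gamma/\beta}=L$. Consequently,
\[
\ave{w,\nabla f(w,z)}\ge\gamma\|w\|^2-L\|w\|\ge\frac\gamma2\|w\|^2-\frac{L^2}{2\gamma}.
\]
Also, $\nabla f(\cdot,z)$ is Lipschitz with constant $\gamma(1+\sqrt{sn}/(\tau^2r))\le C\gamma\sqrt{n/(n\wedge d)}$. This verifies {\bf (A.1)}--{\bf (A.3)}.

\paragraph{The gap.} Suppose that $\bar Z_j\ge(1-\tau)r/\sqrt n$, and let $a:=\sqrt{sn}\,\bar Z_j\ge\sqrt s(1-\tau)r$. On $\{\varphi_j>0\}$, the measure $\pi_\bZ$ is proportional to $e^{a\varphi_j}\pi$. Take $g_j:=1\wedge\varphi_j$. It equals $1$ on $K_j$, and its gradient vanishes almost everywhere outside $\{0<\varphi_j<1\}$. By \eqref{eq:cell} and \eqref{eq:support},
\begin{align*}
\frac{\cE_{\pi_\bZ}(g_j)}{\int g_j^2\d\pi_\bZ}
&\le\frac{e^a\,e^{-(1+4\tau)^2r^2/2}}{e^{a\psi(0)}\,\pi(K_j)}\\
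&\le\exp\Big(-\tau r^2\Big[\sqrt s(1-\tau)^2-1-\tfrac92\tau\Big]+O(r)\Big).
\end{align*}
Since $1+20\tau\le\sqrt s\le\sqrt2$, the bracket is at least $10\tau$. For large $r$, the ratio is therefore at most $e^{-\tau^2r^2}$. By Lemma~\ref{lm:lottery}(b), two such indices $j$ exist with probability at least $1-e^{-\tau r^2/8}$. As $r^2=\tau^2(n\wedge d)/4$, Lemma~\ref{lm:two} gives the claim. \qed

\subsection{A population with many shelves}\label{ssec:shelves}

To prove Theorem~\ref{thm:gap}, we flatten a quadratic risk at exponentially many places. Each of these shelves keeps just enough slope to preserve the population gap.

\paragraph{The loss.} Let $p:=\sqrt{40\lambda_\circ}\le\sqrt\beta$. Apply Lemma~\ref{lm:lottery} with $\tau=\frac12$, and put $w_j:=8u_j$. The open balls of radius $4$ around the $w_j$ are disjoint. In the $j$th ball, use the coordinates
\[
t_j:=\ave{w,u_j}-8,\qquad y_j:=w-\ave{w,u_j}u_j .
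\]
Choose a smooth function $H$, supported in $[-2,2]$, such that
\[
8+t+H'(t)\ge p/\beta\quad\text{for }t\ge-4,\qquad\text{with equality for }|t|\le1 .
\]
To construct $H'$, multiply $-(8+t-p/\beta)$ by a fixed cutoff equal to $1$ on $[-1,1]$, and add a multiple of a fixed nonnegative bump on $[1,2]$ to make the integral zero. The $C^2$ norm of $H$ is then bounded by an absolute constant.

Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Fix also a smooth $1$-Lipschitz $\psi\ge0$, equal to $\frac14$ on $[0,\frac14]$ and to $0$ on $[\frac34,\infty)$. With $P$ uniform on $\{\pm1\}^J$, define
\[
F(w):=\tfrac12\|w\|^2+\sum_jH(t_j)\chi(\|y_j\|),\qquad f(w,z):=F(w)-L\sum_jz_j\psi(\|w-w_j\|).
\]
The $j$th summands are supported in the ball of radius $3$ around $w_j$. So $f-\frac12\|w\|^2$ has gradient and Hessian bounded by absolute constants, and {\bf (A.1)}--{\bf (A.3)} hold as stated. In the $j$th ball of radius $4$,
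\begin{equation}\label{eq:slope}
\beta\,\partial_{u_j}F=\beta\big[(1-\chi)(8+t_j)+\chi\,(8+t_j+H'(t_j))\big]\ge p .
\end{equation}

\paragraph{The population gap.} Let $h$ be a test function supported in the closure of one of these balls. By \eqref{eq:slope} and integration by parts, $p\int h^2\d\pi\le2\int h\,\partial_{u_j}h\,\d\pi$. Hence
\begin{equation}\label{eq:Hardy}
\int h^2\d\pi\le\frac4{p^2}\,\cE_\pi(h).
\end{equation}
Let $\zeta(w):=1\wedge(\min_j\|w-w_j\|-3)_+$, a $1$-Lipschitz function. Given a bounded Lipschitz $g$, subtract a constant so that $\int\zeta g\,\d\pi=0$. On the support of $\zeta$, the measure $\pi$ is proportional to $N(0,I_d/\beta)$. Apply the Gaussian Poincar\'e inequality to $\zeta g$, and apply \eqref{eq:Hardy} to $(1-\zeta)g$ in each ball. This gives
\[
\int g^2\d\pi\le\frac2\beta\cE_\pi(\zeta g)+\frac8{p^2}\cE_\pi((1-\zeta)g)\le\frac{20}{p^2}\Big(\cE_\pi(g)+\int g^2\d\pi\Big).
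\]
Since $20/p^2=1/(2\lambda_\circ)\le\frac12$, we conclude that $\lambda\ge\lambda_\circ$.

\paragraph{The empirical gap.} By Lemma~\ref{lm:lottery}(b), with probability at least $1-e^{-d/C}$ two indices satisfy $\bar Z_j\ge\frac18\sqrt{d/n}$. For such an index, take $g_j:=1\wedge4(1-\|w-w_j\|)_+$. On the unit ball around $w_j$,
\[
\beta F_\bZ=\text{const}+pt_j+\tfrac\beta2\|y_j\|^2-\beta L\bar Z_j\,\psi(\|w-w_j\|).
\]
The gradient of $g_j$ has norm at most $4$ and is supported where $\psi=0$. On the set $\{|t_j|\le\frac18,\ \|y_j\|\le\frac18\}$ we have $g_j=1$ and $\psi=\frac14$. Since $\beta\ge128d$, Markov's inequality shows that $N(0,I_{d-1}/\beta)$ gives mass at least $\frac12$ to $\{\|y\|\le\frac18\}$. Therefore
\[
\frac{\cE_{\pi_\bZ}(g_j)}{\int g_j^2\d\pi_\bZ}\le\frac{16\cdot2e^p}{\frac14\cdot\frac12\,e^{-p}\,e^{\beta L\bar Z_j/4}}\le256\exp\Big(2p-\frac{\beta L}{32}\sqrt{\frac dn}\Big).
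\]
As $2p\le13\sqrt{\lambda_\circ}$, Lemma~\ref{lm:two} completes the proof. \qed

\subsection{Completing the proofs}\label{ssec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\theta:=1-\eps/2$ and $\alpha^2:=\theta/(1-\eps)>1$. Then
\[
\frac{\alpha^2\cls}2=\frac{s}{1-\eps}\cdot\frac{\theta n}{2\beta^2L^2},\qquad\frac s{1-\eps}\le1 .
\]
Apply Lemma~\ref{lm:integrability} with $\rho=\pi$, followed by Jensen's inequality. With probability at least $1-\delta$, the quantity $A$ of Proposition~\ref{prop:perturb}, for $V=V_\bZ$, satisfies
\begin{equation}\label{eq:A}
A\le\frac s{1-\eps}\Big(\log\frac1\delta+\frac12\log\frac2\eps\Big).
\end{equation}
The proposition now gives the claim.
\end{proof}

For an arbitrary dataset we have $\|\nabla V_\bz\|\le\beta L$. Taking $\alpha=2$ gives $A\le2sn$, which proves the bound stated after Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
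There are a deterministic measure $\rho$ and constants $a_1,a_0\ge0$, with $a_1+a_0/\lambda\le2\Gamma$, such that
\[
D(g^2\pi\|\rho)\le a_1\cE_\pi(g)+a_0\qquad\text{whenever }\int g^2\d\pi=1 .
\]
Indeed, if $\Gamma=\cls$, take $\rho=\pi$, $a_1=2\cls$ and $a_0=0$. Otherwise use Lemma~\ref{lm:entropy}, noting that $\bar d\ge\log8>2$.

Apply Lemma~\ref{lm:integrability} to this $\rho$ with $\theta=\frac12$. On the resulting event, Lemma~\ref{lm:forms} and \eqref{eq:DV} show that, for all normalized test functions,
\[
\Big|\sqrt{\cE_{\pi_\bZ}(h)}-\sqrt{\cE_\pi(g)}\Big|\le\frac{\beta L}{\sqrt n}\sqrt{a_1\cE_\pi(g)+a_0+\log(2/\delta)}\le\eps_1\sqrt{\cE_\pi(g)}+\eps_2\sqrt\lambda,
\]
where
\[
\eps_1:=\beta L\sqrt{\frac{a_1}n},\qquad\eps_2:=\beta L\sqrt{\frac{a_0+\log(2/\delta)}{n\lambda}} .
\]
The map $h\mapsto g$ is linear and preserves $L^2$ norms. The min-max formula \eqref{eq:minmax} therefore gives
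\[
(1-\eps_1)\sqrt{\lambda_j(\pi)}-\eps_2\sqrt\lambda\le\sqrt{\lambda_j(\pi_\bZ)}\le(1+\eps_1)\sqrt{\lambda_j(\pi)}+\eps_2\sqrt\lambda ,
\]
where the lower bound is trivial if $\eps_1>1$. Since $\lambda\le\lambda_j(\pi)$, the relative error is at most $\eps_1+\eps_2\le\sqrt{2(\eps_1^2+\eps_2^2)}$, which is at most the stated bound.
\end{proof}

\section{Discussion and directions for future research}

\paragraph{Weight decay and the uniform spectral gap.} Let $f=f_0+\frac\gamma2\|w\|^2$, and suppose that $\E f_0(\cdot,Z)$ is convex. Then $\cls\le1/(\beta\gamma)$. So $(1+\eps)\beta L^2/\gamma$ samples give $\cls(\pi_\bZ)=O(1/(\beta\gamma))$ with any prescribed probability, in every dimension, however non-convex the individual losses are. The uniform gap cannot detect this. If we fix the loss of Section~\ref{ssec:traps} and then increase the sample size, Theorem~\ref{thm:main}(i) soon applies. Yet $\lambda_*$ stays exponentially small, because of the dataset whose signs are all $+1$.

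\paragraph{Other noise conditions.} The bound on the noise enters Theorem~\ref{thm:main}(i) only through Lemma~\ref{lm:integrability}. Suppose instead that $\nabla f(w,Z)-\nabla F(w)$ is sub-Gaussian with covariance proxy $\Sigma_w$, where $\|\Sigma_w\|\le\sigma^2$ and $\operatorname{tr}\Sigma_w\le L^2$. Averaging the moment generating function over a Gaussian argument gives
\[
\E\exp\Big(\frac{\theta n\|\nabla V_\bZ(w)\|^2}{2\beta^2\sigma^2}\Big)\le\det\big(I_d-\theta\Sigma_w/\sigma^2\big)^{-1/2}\le(1-\theta)^{-L^2/2\sigma^2}.
\]
The same proof then yields $\cls(\pi_\bZ)\le C\delta^{-C}e^{Cs}\cls$ whenever $\beta^2\sigma^2\cls/n\le1-\eps$. We have not treated noise that grows linearly in $\|w\|$, which \citet{RRT} allow.

\paragraph{At and below the threshold.} Our results leave the window $s=1+o(1)$ open. Also, the lower bounds concern the spectral gap, and hence worst-case mixing. The traps of Section~\ref{ssec:traps} need not carry much mass, and we do not claim that SGLD finds them from a typical starting point. It would be interesting to locate the exact threshold for mixing from a data-independent initialization.

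\appendix

\section{Background on functional inequalities}\label{app:background}

The following facts can be found in \citet{BGL}. Let $\nu$ have a positive continuous density. It suffices to check the Poincar\'e and log-Sobolev inequalities on test functions. Cutoffs and truncation then extend them to all locally Lipschitz functions in $L^2(\nu)$. The eigenvalues are given by
\begin{equation}\label{eq:minmax}
\lambda_j(\nu)=\inf_{\dim E=j+1}\ \max\Big\{\cE_\nu(g):\ g\in E,\ \int g^2\d\nu=1\Big\},
\end{equation}
where $E$ ranges over linear spaces of test functions.

Rothaus's lemma \citep[Section~5.1]{BGL} removes the defect from a log-Sobolev inequality. If $D(h^2\nu\|\nu)\le2c\,\cE_\nu(h)+c'$ for all normalized $h$, then
\begin{equation}\label{eq:Rothaus}
\cls(\nu)\le c+\frac{1+c'/2}{\lambda(\nu)} .
\end{equation}
Finally, the inequality of \citet{Stam} states that a probability density $p$ on $\Reals^d$ with Fisher information $\mathcal J:=4\int\|\nabla\sqrt p\|^2$ satisfies
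\begin{equation}\label{eq:Stam}
\int p\log p\le\frac d2\log\frac{\mathcal J}{2\pi ed}.
\end{equation}

\section{Proofs for Section~\ref{ssec:lemmas}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:integrability}]
We use the hyperbolic cosine method of \citet{Pinelis}. Let $X$ be a centered random vector with $\|X\|\le1$, and fix $x\in\Reals^d$. Then $\|x+X\|^2\le\|x\|^2+2\|x\|Y+1$ for a centered random variable $Y\in[-1,1]$. The function $y\mapsto\cosh(t\sqrt y)$ is increasing and convex on $[0,\infty)$. Hence
\[
\E\cosh(t\|x+X\|)\le\tfrac12\cosh\big(t(\|x\|+1)\big)+\tfrac12\cosh\big(t(\|x\|-1)\big)=\cosh(t\|x\|)\cosh t .
\]
By induction, a sum $S$ of $n$ independent such vectors satisfies $\E\cosh(t\|S\|)\le e^{nt^2/2}$. Averaging over $t\sim N(0,\theta/n)$ gives
\[
\E\exp\big(\theta\|S\|^2/2n\big)\le(1-\theta)^{-1/2}.
\]
For each fixed $w$, the vector $n\nabla V_\bZ(w)/(\beta L)$ is such a sum. Integrate over $w\sim\rho$, and apply Fubini's theorem and Markov's inequality.
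\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:forms}]
We have $\nabla h=\sqrt\Lambda\,e^{V/2}(\nabla g+\frac12g\nabla V)$, so that $\cE_\nu(h)=\int\|\nabla g+\frac12g\nabla V\|^2\d\pi$. The claim is the triangle inequality in $L^2(\pi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:entropy}]
Put $\kappa:=M/m\ge1$, $N:=d+\beta b$, $\mu:=g^2\pi$ and $I:=4\cE_\pi(g)$. Let $\mathcal J$ be the Fisher information of the Lebesgue density of $\mu$, and let $\Sigma:=\int\|w\|^2\d\mu$. Integration by parts gives
\[
I=\mathcal J+\int\big(\beta^2\|\nabla F\|^2-2\beta\Delta F\big)\d\mu,
\]
so $\mathcal J\le I+2\beta Md$. It also gives
\[
\beta m\Sigma-\beta b\le\beta\int\ave{w,\nabla F}\d\mu=d+2\int g\ave{w,\nabla g}\d\pi\le d+\sqrt{\Sigma I},
\]
so $\Sigma\le2N/(\beta m)+I/(\beta m)^2$.

Let $\rho$ be the centered Gaussian measure with covariance $R^2I_d/d$, where $R^2:=\kappa N/(\beta m)$. By \eqref{eq:Stam} and $\log(1+y)\le y$,
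\begin{align*}
D(\mu\|\rho)&\le\frac d2\log\frac{\mathcal JR^2}{ed^2}+\frac{d\,\Sigma}{2R^2}\\
&\le\frac d2\log\frac{2\kappa^2N}{ed}+\frac I{4\beta M}+d+\frac I{2\beta M}\le\frac{\bar d}2+\frac{3\cE_\pi(g)}{\beta M}.
\end{align*}
It remains to check that $\lambda\le\beta M$. Under $\pi$, integration by parts gives $\operatorname{Cov}(w_1,\beta\partial_1F)=1$ and $\Var(\beta\partial_1F)=\beta\int\partial_1^2F\,\d\pi\le\beta M$. Therefore $1/\lambda\ge\Var_\pi(w_1)\ge1/(\beta M)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lottery}]
(a) Draw the $u_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair fails with probability less than $J^2e^{-\tau^2d/2}\le1$.

(b) Let $v:=(1-\tau/2)r/\sqrt n\le\tau/2$. Let $Q_0$ and $Q$ be the laws of $n$ independent signs with means $0$ and $v$, respectively, and let $\bar z$ be their average. By Chebyshev's inequality, the event $B:=\{|\bar z-v|\le2/\sqrt n\}$ has $Q(B)\ge\frac34$. For $r\ge4/\tau$, it implies $\bar z\ge(1-\tau)r/\sqrt n$. On $B$,
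\[
\log\frac{\d Q}{\d Q_0}=D(Q\|Q_0)+n(\bar z-v)\operatorname{artanh}v\le\frac{nv^2(1+v^2)}2+4\sqrt n\,v\le\Big(1-\frac\tau2\Big)\frac{r^2}2+4r .
\]
So the number of coordinates with $\bar Z_j\ge(1-\tau)r/\sqrt n$ is binomial, with mean
\[
\mathsf m\ge J\,Q_0(B)\ge\tfrac38e^{\tau r^2/4-4r}.
\]
By Chebyshev's inequality, for large $r$ it is less than $2$ with probability at most $4/\mathsf m\le e^{-\tau r^2/8}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:two}]
Some nontrivial linear combination of $g_1$ and $g_2$ has mean zero. Its squared norm and its Dirichlet form have no cross terms, since $\nabla g_i=0$ almost everywhere on $\{g_i=0\}$. Its Rayleigh quotient is therefore at most the larger of the two quotients.
\end{proof}

\section{Proof of Corollary~\ref{cor:sgld}}\label{app:sgld}

Fix a dataset $\bz$ satisfying \eqref{eq:A}. Then $\cls(\pi_\bz)\le\bar c$ and $A\le C\log(2/\delta)$. We follow the interpolation method of \citet{VW}. Put $U:=\beta F_\bz$ and $G:=\beta g_k$, and let
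\[
X_t:=W_k-tG+\sqrt2\,B_t,\qquad0\le t\le\eta/\beta,
\]
where $B$ is an independent Brownian motion. Let $D_t$ and $I_t$ be the relative entropy and the relative Fisher information of the law of $X_t$ with respect to $\pi_\bz$. Put $e_t:=\E\|\nabla U(X_t)-G\|^2$. We use two known inequalities, from \citet{BCESZ} and \citet{CELSZ} respectively:
\[
\frac{\d D_t}{\d t}\le-\frac34I_t+e_t,\qquad\E\|\nabla U(X_t)\|^2\le I_t+2\beta Md .
\]
By {\bf (A.1)}, $\E\|G-\nabla U(W_k)\|^2\le\beta^2L^2/\ell$. Hence, by {\bf (A.2)},
\[
e_t\le2M^2\eta^2\,\E\|G\|^2+4\beta M^2d\eta+\frac{2\beta^2L^2}\ell,\qquad\E\|G\|^2\le2(I_t+2\beta Md)+2e_t .
\]
Since $M\eta\le\frac18$, these imply $e_t\le\frac14I_t+E$, where $E:=6\beta M^2d\eta+3\beta^2L^2/\ell$. The log-Sobolev inequality reads $I_t\ge2D_t/\bar c$, so
\[
\frac{\d D_t}{\d t}\le-\frac{D_t}{\bar c}+E .
\]
Integrate over $k$ steps and bound $D(\mu_0\|\pi_\bz)$ using \eqref{eq:entropies}. This proves the first claim.

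By \eqref{eq:entropies} again, $D(\mu_{\bz,k}\|\pi)\le C(\Delta_k+\log(2/\delta))$. Let $\pi'\propto e^{-\beta F/2}$. From \eqref{eq:DV} and Jensen's inequality,
\[
\frac\beta2\int F\,\d\mu_{\bz,k}\le D(\mu_{\bz,k}\|\pi)-\log\int e^{-\beta F/2}\d\pi'\le D(\mu_{\bz,k}\|\pi)+\frac\beta2\int F\,\d\pi' .
\]
Finally, Proposition~3.4 of \citet{RRT}, applied to the smooth dissipative function $F$ at inverse temperature $\beta/2\ge2/m$, states that
\[
\int F\,\d\pi'-\min F\le\frac d\beta\log\Big(\frac{eM}m\Big(1+\frac{\beta b}{2d}\Big)\Big).
\]
This proves the second claim. \qed

\end{document}
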